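# On Secure Capacity of Multiple Unicast Traffic: A Short Proof for Single-Source Acyclic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single source sends independent messages to $m$ destinations across an acyclic network of unit capacity edges, and must hide them perfectly from an adversary who observes any $k$ edges. Only the source has randomness. Agarwal, Cardone and Fragouli gave the secure capacity region for separable networks with $k=1$ or $m=3$. We give a short, self-contained proof of their theorem that needs neither separability nor any restriction on $k$ and $m$. The decoding operations are treated as extra edges of a generic linear network code, and secrecy follows by counting the edges of one cut. A separate argument shows that, for a fixed edge alphabet, a code for any integer rate tuple in the region can be constructed deterministically in polynomial time.

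## I. Introduction

A server that delivers confidential data to many users cannot always trust the links in between. If the adversary can observe only a few of these links, coding can protect the data regardless of her computing power. The question is how much rate this protection costs when the users want different data.

We consider one source and $m$ destinations in a directed acyclic graph with unit capacity edges. Each destination wants its own message, only the source has randomness, and a passive adversary observes at most $k$ edges. Let $M_{\mathcal A}$ be the min-cut capacity from the source to a set $\mathcal A$ of destinations. The total secure rate to $\mathcal A$ is at most $\max\{0,M_{\mathcal A}-k\}$ [2], [3]. The main result of Agarwal, Cardone and Fragouli [1] is that these bounds give the secure capacity region of *separable* networks when $k=1$ or $m=3$.

The proof in [1] starts with two-layer networks and a fixed Vandermonde matrix that spreads the keys over the edges. A polymatroid argument expresses the achieved rates through dimensions of sums of null spaces. These dimensions are estimated by one argument for $k=1$ and by a case analysis for $m=3$. Multicast codes and a probabilistic argument then transfer the scheme to separable networks.

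In this paper, we choose the decoding vectors first and let the keys occupy their common null space. The keys then cancel automatically, and only one rank condition remains. If the decoding vectors are chosen by the same greedy rule as the coding vectors of the edges, a failure of this condition exhibits a cut that is too small (Lemma 1). This lemma replaces all the steps above, and it holds for every acyclic network and all $k$ and $m$. Our capacity proof uses only elementary linear algebra and entropy. It does not invoke any flow, matching or multicast theorem.

**Related Work.** Encoding a secret as a random element of a coset is due to Ozarow and Wyner [4]. Cai and Yeung [5] found the secure multicast capacity, and El Rouayheb, Soljanin and Sprintson [6] recovered it by coset coding, with the rank condition used here. The greedy rule is that of the generic codes of Li, Yeung and Cai [7]. We also borrow from [7] the idea of forming a cut from the nodes whose spaces lie in a given subspace.

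For two destinations, the secure capacity region was obtained by Khisti, Silva and Kschischang [8], using rank-metric coset codes on top of a generic network code, and in [2], [3], using a graph decomposition. The outer bound and its proof are from [2], [3], and solving for the encoder from the decoding vectors already appears in [1]. Dikaliotis et al. [9] obtained regions of a similar form for error correction with multiple sources. Our contribution is to apply the argument of [7] jointly to the decoding vectors and the adversary's vectors. We know of no earlier proof of the capacity region for arbitrary acyclic networks, $k$ and $m$.

**Paper Organization.** Section II gives the model. Section III describes the scheme, and Section IV proves that it is secure. Section V derives the capacity region and specializes it to the cases in [1]. The capacity proof does not use the appendices. Appendix A gives the polynomial-time construction, and Appendix B shows that the Vandermonde matrix in [1] cannot be arbitrary when $m=3$.

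## II. System Model and Problem Formulation

**Notation:** We write $[m]=\{1,\dots,m\}$, $[x]^+=\max\{0,x\}$ and $R_{\mathcal A}=\sum_{i\in\mathcal A}R_i$. Entropies are in base $q$. The span of the empty set is $\{0\}$.

The network is a finite directed acyclic graph $\mathcal G=(\mathcal V,\mathcal E)$, possibly with parallel edges. It has a source $S$ and destinations $D_1,\dots,D_m\neq S$. Each edge carries one symbol of $\mathbb F_q$ per channel use, without noise. We denote by $X^n_{\mathcal Z}$ the symbols carried by the edges in $\mathcal Z\subseteq\mathcal E$ over $n$ uses.

The source holds independent messages $W_1,\dots,W_m$ and has unlimited private randomness. Every other node transmits deterministic functions of the symbols it receives.

**Definition 1** (Secure Capacity Region). A tuple $(R_1,\dots,R_m)$ is *securely achievable* if, for some block length $n$, there is a code with $H(W_i)=nR_i$ such that:

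- each $D_i$ recovers $W_i$ from its incoming symbols with zero error;
- $I(W_1,\dots,W_m;X^n_{\mathcal Z})=0$ for every $\mathcal Z\subseteq\mathcal E$ with $|\mathcal Z|\le k$.

The *secure capacity region* is the closure of the set of these tuples.

**Definition 2** (Min-Cut). An edge *enters* a node set $\mathcal B$ if its head is in $\mathcal B$ and its tail is not. For non-empty $\mathcal A\subseteq[m]$, let $M_{\mathcal A}$ be the least number of edges entering a set $\mathcal B\subseteq\mathcal V\setminus\{S\}$ that contains every $D_i$ with $i\in\mathcal A$.

## III. Secure Transmission Scheme

In this section and the next, $R_1,\dots,R_m$ are positive integers such that

$$R_{\mathcal A}+k\le M_{\mathcal A}\qquad\text{for all non-empty }\mathcal A\subseteq[m].\tag{1}$$

Let $r=R_{[m]}$. Each edge will carry one symbol of an extension field $\mathbb F$ of $\mathbb F_q$ with $|\mathbb F|\ge 2^{|\mathcal E|+r}$.

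**Coding Vectors:** Attach to each $D_i$ a set of $R_i$ *decoding edges*, which have tail $D_i$ and no head. They represent computations inside $D_i$ and cannot be wiretapped. Let $\mathcal T$ be the set of all $r$ decoding edges. List the edges of $\mathcal E$ according to a topological order of their tails, and list the edges of $\mathcal T$ after them.

Going through this list, we give each edge $e$ a row vector $g_e\in\mathbb F^{r+k}$. For an edge set $\mathcal P$, let $\langle\mathcal P\rangle$ be the span of its vectors. Put $U_S=\mathbb F^{r+k}$, and for $v\ne S$ let $U_v$ be the span of the vectors on the incoming edges of $v$. We choose $g_e\in U_{\mathrm{tail}(e)}$ so that, for every set $\mathcal P$ of edges preceding $e$,

$$g_e\in\langle\mathcal P\rangle\quad\Longrightarrow\quad U_{\mathrm{tail}(e)}\subseteq\langle\mathcal P\rangle.\tag{2}$$

Such a vector exists. Indeed, a span that does not contain $U_{\mathrm{tail}(e)}$ excludes at most a fraction $1/|\mathbb F|$ of that space, and there are fewer than $|\mathbb F|$ sets $\mathcal P$.

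**Transmission:** Let $T$ be the $r\times(r+k)$ matrix whose rows are the vectors of the decoding edges, grouped by destination. Let $W\in\mathbb F^r$ be the column vector that stacks the uniform messages $W_i\in\mathbb F^{R_i}$. The source draws $x$ uniformly from the solutions of

$$Tx=W,$$

and each edge $e\in\mathcal E$ carries $g_ex$. The next section shows that solutions always exist.

## IV. Achieved Secure Rate Region

The following lemma says that the decoding vectors are independent of each other and of whatever the adversary sees.

**Lemma 1.** *Under (1), every $\mathcal Z\subseteq\mathcal E$ with $|\mathcal Z|\le k$ satisfies*

$$\dim\langle\mathcal Z\cup\mathcal T\rangle=\dim\langle\mathcal Z\rangle+r.\tag{3}$$

*Proof.* Suppose that (3) fails, and define

$$L=\langle\mathcal Z\cup\mathcal T\rangle,\qquad \mathcal B=\{v\in\mathcal V:U_v\subseteq L\},\qquad \mathcal A=\{i:D_i\in\mathcal B\}.$$

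Then $\dim L<r+k$, so $S\notin\mathcal B$. Moreover, the vector of some decoding edge lies in the span of $\mathcal Z$ and the earlier decoding edges. All these edges precede it, so by (2) its tail is in $\mathcal B$. Hence $\mathcal A\ne\emptyset$.

Let $\mathcal C$ consist of the edges of $\mathcal E$ that enter $\mathcal B$, together with the decoding edges whose tails are outside $\mathcal B$. By Definition 2 and (1),

$$|\mathcal C|\ \ge\ M_{\mathcal A}+(r-R_{\mathcal A})\ \ge\ r+k\ >\ \dim L.$$

The vectors of $\mathcal C$ all lie in $L$, by the definitions of $\mathcal B$ and $L$. They are therefore dependent, so some $e\in\mathcal C$ has its vector in the span of the edges of $\mathcal C$ that precede it. By (2), $U_{\mathrm{tail}(e)}\subseteq L$. This is a contradiction, because no edge of $\mathcal C$ has its tail in $\mathcal B$. ∎

**Lemma 2.** *Under (1), the scheme delivers each $W_i$ to $D_i$ with zero error, and the symbols on any $k$ or fewer edges are independent of $W$.*

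*Proof.* By (3) with $\mathcal Z=\emptyset$, the matrix $T$ has rank $r$. Thus $Tx=W$ is always solvable, and $x$ is uniform on $\mathbb F^{r+k}$. Since $g_e\in U_{\mathrm{tail}(e)}$, the tail of each edge $e$ can compute $g_ex$. On the decoding edges of $D_i$, these values are the entries of $W_i$.

Now let $|\mathcal Z|\le k$, and let the rows of a matrix $G$ be a basis of $\langle\mathcal Z\rangle$. The symbols on $\mathcal Z$ are functions of $Gx$. By (3), the rows of $T$ and $G$ together are linearly independent. Hence $(Tx,Gx)$ is uniform over all pairs of vectors of these lengths, and $Gx$ is independent of $W=Tx$. ∎

## V. Secure Capacity for Arbitrary $k$ and $m$

**Theorem 3.** *Consider a single-source acyclic network with unit capacity edges, in which only the source has randomness. For all $k$ and $m$, the secure capacity region is the set of non-negative tuples such that*

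$$R_{\mathcal A}\le[M_{\mathcal A}-k]^+\qquad\text{for all non-empty }\mathcal A\subseteq[m].\tag{4}$$

**Outer Bound:** Let $\mathcal B$ attain the minimum in Definition 2, and let $\mathcal C$ be the set of $M_{\mathcal A}$ edges entering it. By induction along a topological order, everything received in $\mathcal B$ is a function of $X^n_{\mathcal C}$. Hence so is $W_{\mathcal A}=(W_i)_{i\in\mathcal A}$. For $\mathcal Z\subseteq\mathcal C$ of size $\min\{k,M_{\mathcal A}\}$, we get

$$nR_{\mathcal A}=H(W_{\mathcal A})\overset{\rm(a)}{=}H(W_{\mathcal A}\mid X^n_{\mathcal Z})\le H(X^n_{\mathcal C}\mid X^n_{\mathcal Z})\overset{\rm(b)}{\le}n[M_{\mathcal A}-k]^+,$$

where (a) is the secrecy requirement, and (b) counts the unit capacity edges in $\mathcal C\setminus\mathcal Z$.

**Achievable Rate Region:** Every point of (4) is a limit from below of rational points of (4), so it suffices to achieve a rational point. Treat the destinations of rate zero as ordinary nodes. If no destination remains, there is nothing to prove. Otherwise, every non-empty set $\mathcal A$ of remaining destinations has $R_{\mathcal A}>0$, and (4) gives $R_{\mathcal A}+k\le M_{\mathcal A}$.

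Choose a positive integer $d$ such that all $dR_i$ are integers, and replace each edge by $d$ parallel copies. The new network has min-cut capacities $dM_{\mathcal A}$, so it satisfies (1) with rates $dR_i$ and $dk$ wiretapped edges. Apply Lemma 2 to it, over a sufficiently large field $\mathbb F_{q^s}$.

The original network runs this code in $n=ds$ channel uses, with each edge carrying the symbols of its $d$ copies. Any $k$ original edges reveal only $dk$ copies, so the code is secure. Finally, $H(W_i)=dR_is=nR_i$. This proves Theorem 3. ∎

### A. Two-Layer and Separable Networks

We now recover the capacity statements of [1]. That paper assumes $M_{\{i\}}\ge k$ for all $i$, so (4) becomes $R_{\mathcal A}\le M_{\mathcal A}-k$. In a *two-layer* network, the source has one edge to each relay, and $D_i$ has one edge from each relay in a set $\mathcal M_i$. Thus $M_{\mathcal A}=|\bigcup_{i\in\mathcal A}\mathcal M_i|$.

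- **The case $m=3$.** The region (4) is that of [1, Theorem 3]. It is also the region obtained in [1, Lemma 4] for any $m$ under the assumption $|\mathcal M_i\cap\mathcal M_j|\ge k$.
- **The case $k=1$.** In [1, Theorem 2] the region is written as $R_{\mathcal A}\le M_{\mathcal A}-C_{\mathcal A}$. Here $C_{\mathcal A}$ counts the components of the graph on $\mathcal A$ that joins $i$ and $j$ when $\mathcal M_i\cap\mathcal M_j\neq\emptyset$. These inequalities imply (4) because $C_{\mathcal A}\ge1$. Conversely, they follow by summing (4) over the components, whose relay sets are disjoint.
- **Separable networks.** Theorem 3 applies to them directly. Since (4) depends on the network only through its min-cut capacities, a separable network has the same region as the two-layer network with equal min-cut capacities that [1] associates with it.

The scheme of [1] for two-layer networks runs in polynomial time, whereas rule (2) involves exponentially many sets. The following lemma, proved in Appendix A, supplies an efficient construction for all the networks of Theorem 3.

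**Lemma 4.** *Fix $q$. Given a network as in Theorem 3, the value $k$, and a non-negative integer tuple satisfying (4), a secure linear code with these rates can be constructed deterministically in polynomial time. Its block length is polynomial in the network size.*

## Appendix A: Proof of Lemma 4

Following Silva and Kschischang [10], we handle all wiretap sets at once by using a Moore matrix over an extension field. We need three published facts.

1. Suppose that each of $m$ sinks in an acyclic unit capacity network has min-cut capacity at least $h$ from the source. Over a given finite field with at least $2m$ elements, a linear code that multicasts $h$ symbols to all the sinks can be found deterministically in polynomial time [11].
2. If $\gamma_1,\dots,\gamma_\ell$ lie in a finite extension of $\mathbb F_\rho$ and are linearly independent over $\mathbb F_\rho$, then the Moore determinant $\det(\gamma_a^{\rho^{b-1}})_{a,b\in[\ell]}$ is nonzero [12, Lemma 3.51].
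3. In fixed characteristic, an extension of a given finite field can be constructed deterministically in time polynomial in its degree and the logarithm of the field size [13].

As in Section V, discard the zero rates, so that (1) holds and $r\ge1$. Put $h=r+k$, which is at most $|\mathcal E|$. Let $\rho$ be the least power of $q$ with $\rho\ge2m$.

**Network Code:** Give each decoding edge its own new head. For each $j\in[m]$, add a sink $D_j'$ with one edge from each new head and $k$ edges from $D_j$.

Consider a node set $\mathcal B$ that contains $D'_j$ but not $S$, and let $\mathcal A=\{i:D_i\in\mathcal B\}$. The decoding edges with tails outside $\mathcal B$ begin $r-R_{\mathcal A}$ edge-disjoint two-edge paths to $D'_j$, and each path enters $\mathcal B$. If $\mathcal A=\emptyset$, the $k$ edges from $D_j$ to $D_j'$ also enter $\mathcal B$. Otherwise, at least $M_{\mathcal A}\ge R_{\mathcal A}+k$ edges of $\mathcal E$ do. Every new sink thus has min-cut capacity at least $h$, and Fact 1 gives a multicast code over $\mathbb F_\rho$.

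The $h$ vectors arriving at $D'_j$ form a basis of $\mathbb F_\rho^h$, and $r$ of them are multiples of the vectors on the decoding edges. After a change of coordinates, the vectors on the decoding edges are therefore the rows of $[I_r\ \ 0]$. Let $E_j$ consist of the $R_j$ rows that belong to $D_j$. The other $k$ vectors at $D_j'$ lie in $U_{D_j}$ and complete the basis, so row operations bring them to the form $Q_j=[F_j\ \ I_k]$.

We keep only the original network. When the code is run on a source vector $x$ over any extension of $\mathbb F_\rho$, destination $D_j$ can compute $E_jx$ and $Q_jx$.

**Encoding:** Let $\beta=(\beta_1,\dots,\beta_h)^{\mathsf T}$ list a basis of $\mathbb F_{\rho^h}$ over $\mathbb F_\rho$, and let $P=(\beta_a^{\rho^{b-1}})_{a\in[h],\,b\in[k]}$. Let $\mathbb F=\mathbb F_{\rho^h}(z)$, where $z$ has degree $rk+1$ over $\mathbb F_{\rho^h}$. Thus no nonzero polynomial over $\mathbb F_{\rho^h}$ of degree at most $rk$ vanishes at $z$. The source uses

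$$x=\begin{bmatrix}u\\0\end{bmatrix}+VK,\qquad V=\begin{bmatrix}0\\I_k\end{bmatrix}+zP,$$

where $K\in\mathbb F^k$ is a uniform key independent of $W$. The vector $u\in\mathbb F^r$, with blocks $u_j\in\mathbb F^{R_j}$, is a function of $W$ specified next.

**Decoding:** Destination $D_j$ knows

$$E_jx=u_j+zE_jPK,\qquad Q_jx=F_ju+(I_k+zQ_jP)K.$$

The determinant $\delta_j=\det(I_k+zQ_jP)$ is a polynomial in $z$ of degree at most $k$ with constant term $1$, so it is nonzero. Hence $D_j$ can eliminate $K$ and obtain

$$u_j-zE_jP(I_k+zQ_jP)^{-1}F_ju.$$

Stack these vectors as $\Gamma u$, where $\Gamma$ is $r\times r$. For each $j$, multiply the rows of $\Gamma$ that belong to $D_j$ by $\delta_j$. By the adjugate formula, the result is a matrix polynomial in $z$ of degree at most $k$ with constant term $I_r$. Its determinant has degree at most $rk$ and constant term $1$, so $\Gamma$ is invertible. The source takes $u=\Gamma^{-1}W$, and each $D_j$ obtains $W_j$.

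**Security:** The adversary's observation is a function of $Gx$, where $G$ is a matrix over $\mathbb F_\rho$ with $\ell\le k$ independent rows. The minor of $GV$ on its first $\ell$ columns is a polynomial in $z$ of degree at most $\ell$. Its coefficient of $z^\ell$ is the Moore determinant of the entries of $G\beta$, which is nonzero by Fact 2. Hence $GV$ has rank $\ell$, and $Gx$ is uniform for every value of $W$.

The degree of $\mathbb F$ over $\mathbb F_q$, which is the block length, equals $h(rk+1)\log_q\rho$ and is polynomial in the network size. Fact 3 constructs the fields, and the remaining steps are field arithmetic and linear algebra. This proves Lemma 4. ∎

## Appendix B: Analysis of a Fixed Vandermonde Matrix for $m=3$

In [1], the keys are spread by a Vandermonde matrix $V$, and $N_i$ is the space of row vectors $y$ supported on $\mathcal M_i$ with $yV=0$. The case $m=3$ rests on a lower bound for $\dim(N_1+N_2+N_3)$ [1, Eq. (10)]. This bound does not hold for every Vandermonde matrix.

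Take $k=3$, six relays, and

$$\mathcal M_1=\{1,2,3,4\},\qquad\mathcal M_2=\{3,4,5,6\},\qquad\mathcal M_3=\{1,2,5,6\}.$$

Here the bound asserts that the dimension is at least $3$. Over a prime field with at least $7$ elements, let $V$ have rows $(1,a,a^2)$ for $a=1,-1,2,-2,3,-3$. Each $N_i$ is one-dimensional. The vectors

$$b_1=(6,-6,0,0,0,0),\qquad b_2=(0,0,3,-3,0,0),\qquad b_3=(0,0,0,0,2,-2)$$

all satisfy $b_iV=(0,12,0)$. Hence $N_1,N_2,N_3$ are spanned by $b_1-b_2$, $b_2-b_3$ and $b_3-b_1$, respectively, and their sum has dimension $2$.

This is an instance of the known gap between maximum distance separable (MDS) codes and higher order MDS codes [14]. The capacity region stated in [1] is nevertheless correct, by Theorem 3.
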